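# Collaborative Learning with Few Shared Models and No Loss in the Personalized Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

When many clients hold small samples from different distributions, each client can be served by a personalized model trained on an optimally weighted union of all samples. Keeping one model per client is expensive. Ding & Wang (2022) showed that $K$ shared models approximate the personalized ones, but their guarantee has an additive gap and excludes a set of bad clients. We remove both the gap and the bad clients. We define an effective number of groups $K^\star$ from the sample sizes and discrepancies, with no clustering assumption. For a class of VC dimension $d$, we prove that $O(K^\star)$ shared models give every client its full personalized excess risk bound. A partition of the clients achieves this when $K^\star\le cd$, and mixtures of the shared models achieve it when $\log(2K^\star)\le cd$, where $c$ is a universal constant. For arbitrary $K^\star$, a partition into at most $K^\star$ groups loses a factor of 2. Lower bounds show that this factor, and the order of the number of models, are optimal in the worst case.

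## 1 Introduction

Collaborative learning lets $N$ clients with scarce data borrow examples from one another (Blum et al., 2017). When the distributions differ, borrowing reduces variance but adds bias. Balancing the two gives client $i$ its own weight vector, its own model, and an excess risk bound $\mathrm{upp}_i^\star$, which we call the *personalized bound*.

Ding & Wang (2022) asked how much of this guarantee survives when only $K\ll N$ models are returned. They group clients with similar weight vectors and train one model on the average vector of each group. Their main result (Theorem 3, combined with their Theorem 1) bounds the excess risk by
$$\mathrm{upp}_i^\star+O\Big(\eta(1-\tau)\sqrt{N/(N-1)}\Big)$$
for every client outside a bad set. Here $\eta\ge1$ is a path length in a similarity graph, and $\tau$ is the smallest inner product of weight vectors along a strong edge within a group. This gap can be large on easy instances. For well-separated groups of $n$ identical clients, $\tau=1/n$, so the gap is of constant order however large the samples are. Their Theorem 4 gives a sharper gap under an approximation-stability assumption, and it also excludes bad clients.

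We show that neither a gap nor a bad set is needed. Our methods choose the shared models by their measured risks, and we bound the true excess risk of the returned models directly. The table summarizes the guarantees for confidence parameter $\delta\ge1/M$, where $M$ is the total sample size.

| Result | A client receives | Condition | Models | Excess risk of client $i$ |
|---|---|---|---|---|
| Ding & Wang (2022) | one model | $i$ is not bad | $K$ | $\mathrm{upp}_i^\star+O(\eta(1-\tau))$ |
| Theorem 1 | one model | $K^\star\le cd$ | $O(K^\star)$ | $\mathrm{upp}_i^\star$ |
| Theorem 2 | a mixture | $\log(2K^\star)\le cd$ | $O(K^\star)$ | $\mathrm{upp}_i^\star$ |
| Theorem 3 | one model | none | $\le K^\star$ | $2\,\mathrm{upp}_i^\star$ |

The quantity $K^\star$ is at most the number of distinct client distributions and at most $M/(8d\log 2M)$. Theorem 4 shows that $K^\star$ models can be necessary, and that even $N$ models cannot improve $\mathrm{upp}_i^\star$ by a constant factor in general. It also shows that once $K^\star$ is a large multiple of $d\log M$, a partition can be forced to lose a factor arbitrarily close to 2. Hence the condition of Theorem 1 is tight up to a logarithm, and the mixtures in Theorem 2 are necessary.

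## 2 Related Work

Discrepancy bounds for weighted empirical risk minimization (ERM) go back to Ben-David et al. (2010), and Konstantinov & Lampert (2019) optimized such a bound over the weights. Deng et al. (2023) and Fermanian et al. (2026) learn collaboration weights from data and keep a model for each client. Mansour et al. (2020) proved generalization bounds for the average loss of $K$ cluster models. Bao et al. (2023) minimized the sum of the clients' error bounds over coalitions by local search, which reaches a local optimum. Guo et al. (2026) bounded the average excess risk of $K$ shared models by $(1-K/N)\Delta_{\rm het}+O(\sqrt{KdN/M})$, where $\Delta_{\rm het}$ is the largest pairwise heterogeneity. We know of no earlier result that preserves the personalized bound of every client with few models.

Our tools come from three areas. The packing step is that of Mettu & Plaxton (2003) for facility location, and $K^\star$ is a quadratic analogue of the sum of radii of Bădoiu et al. (2005). The overwriting step follows the Prepend and ListUpdate algorithms for multi-group learning (Tosh & Hsu, 2022; Globus-Harris et al., 2022). Zhang et al. (2026) used differential privacy to reduce the overfitting of Prepend. For the same purpose, we use the exponential mechanism (McSherry & Talwar, 2007) and the posterior view of generalization of Jung et al. (2020). Multi-group learning controls the risk on parts of the sampled population. Here the guarantee must transfer to a client that may own a single example, with no loss in the bias term and with an optimal number of models.

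## 3 Preliminaries

Let $\mathcal H$ be a class of binary classifiers of VC dimension $d\ge1$. Rescale the loss $l$ to take values in $[0,1]$. Client $i\in\{1,\dots,N\}$ holds $m_i\ge1$ examples from $\mathcal D_i$, and all $M=\sum_i m_i$ examples are independent. Write $\mathcal L_i$ for the expected risk under $\mathcal D_i$, $h_i^\star$ for its minimizer in $\mathcal H$, and $\mathcal E_i(h)=\mathcal L_i(h)-\mathcal L_i(h_i^\star)$. A *mixture* is a finitely supported distribution over $\mathcal H$, and losses and risks extend to mixtures linearly. We make the usual measurability assumptions and break ties by fixed rules. Logarithms are natural unless a base is shown.

The discrepancy between two clients is $d_{ij}=\sup_{h\in\mathcal H}|\mathcal L_i(h)-\mathcal L_j(h)|$. As in the theory of Ding & Wang (2022), these numbers are given to the learner. Our upper bounds also hold with any pseudometric that dominates them.

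Fix $\delta\in(0,1)$ and a number
$$\lambda\ \ge\ \lambda_0:=\sqrt{8\big(d\log(2M)+\log(8/\delta)\big)}.$$
The personalized bound is the following minimum over the simplex:
$$\mathrm{upp}_i^\star=2\min_{\boldsymbol\alpha\in\Delta^N}\Bigg\{\sum_j\alpha_jd_{ij}+\lambda\sqrt{\sum_j\frac{\alpha_j^2}{m_j}}\Bigg\}.\tag{1}$$
For $\lambda=\lambda_0$, this is exactly the bound that Theorems 1 and 2 of Ding & Wang (2022) give for the personalized model. Throughout, $C_0$ is a sufficiently large universal constant.

## 4 Our Work

Define the *radius* $\zeta_i$ of client $i$ as the unique positive solution of
$$\sum_jm_j[\zeta_i-d_{ij}]_+^2=\lambda^2,\tag{2}$$
and put
$$u_{ij}=[\zeta_i-d_{ij}]_+,\qquad B_i=\{j:u_{ij}>0\},\qquad \rho_j=\min\{\zeta_j,1\}.$$
The *effective number of groups* is
$$K^\star=\frac1{\lambda^2}\sum_jm_j\rho_j^2.$$
Let $I=\{i:\zeta_i\le1\}$.

**Lemma 1.**

*(a) $\mathrm{upp}_i^\star=2\zeta_i$, and the minimum in Eq. (1) is attained at $\alpha_{ij}^\star\propto m_ju_{ij}$.*

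*(b) $u_{ij}\le\rho_j$ for all $i\in I$ and all $j$. Any pairwise disjoint family of sets $B_i$ with $i\in I$ has at most $K^\star$ members.*

*(c) $K^\star\le\min\{N,M/\lambda^2\}$. For any partition of the clients whose $k$-th part has $M_k$ examples and diameter $\Delta_k$, we have $K^\star\le\sum_k(1+\Delta_k\sqrt{M_k}/\lambda)^2$.*

Appendix A contains the proof. The weights in (a) are those of Ding & Wang (2022); Anava & Levy (2016) solved the same optimization problem for equal sample sizes. Part (c) shows that $K^\star$ can be small without any separation between groups. For instance, if the $d_{ij}$ are distances between points of $[0,1]$, then $K^\star=O(1+(M/\lambda^2)^{1/3})$.

Any model meets the personalized bound of a client outside $I$, so such clients receive an arbitrary shared model. We assume $I\ne\emptyset$, which implies $K^\star\ge1$.

**Packing.** Given a score for each client in $I$, the procedure PACK scans $I$ in nondecreasing order of score. It keeps $i$ if $B_i$ is disjoint from $B_c$ for every client $c$ kept so far. At most $K^\star$ clients are kept. Every $i\in I$ has a kept representative $c(i)$ whose score is no larger and whose set meets $B_i$. Hence
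$$d_{i,c(i)}\le\zeta_i+\zeta_{c(i)}.\tag{3}$$

**Transferring risk.** Number the examples $z_1,\dots,z_M$, and let $\ell_t(h)$ be the loss of $h$ on $z_t$. A subscript $t$ in $\mathcal L_t,\mathcal E_t,d_{it},u_{it},\rho_t$ refers to the owner of $z_t$. Thus $\sum_tu_{it}^2=\lambda^2$ and $\sum_t\rho_t^2=\lambda^2K^\star$. For $i\in I$ and a mixture $P$, define
$$R_{it}(P)=\mathcal L_t(P)-\mathcal L_t(h_i^\star)-2u_{it}\in[-3,1].$$
If $u_{it}>0$, then $d_{it}=\zeta_i-u_{it}$, and two uses of the discrepancy give
$$\mathcal E_i(P)-2\zeta_i\ \le\ \mathcal L_t(P)+d_{it}-\mathcal L_i(h_i^\star)-2\zeta_i\ \le\ R_{it}(P).\tag{4}$$

Eq. (4) is the reason few models suffice. We attach a mixture $P_t$ of shared models to each example $t$, and call $(P_t)$ a *table*. Client $i$ is served as soon as a weighted average of $R_{it}(P_t)$ over its partners' examples is nonpositive. No single shared model has to be good on all of $B_i$.

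**Candidates.** Let $J=\lceil\log_4(100K^\star)\rceil$, and discard very small weights by setting
$$w_{it}=u_{it}\,\mathbb I(u_{it}>2^{-J}\rho_t).$$
Put each example in a training set $T$ or a validation set $V$ by an independent fair coin. The *candidate* of client $i\in I$ is
$$h_i\in\arg\min_{h\in\mathcal H}\sum_{t\in T}w_{it}\ell_t(h).$$
Run PACK with scores $\zeta_i$, and call the candidates of the kept clients *seeds*. The initial table $P^\emptyset$ gives $t\in V$ the seed $h_{c(j)}$ if its owner $j$ is in $I$, and an arbitrary fixed seed otherwise.

**Lemma 2.** *Suppose $\lambda^2\ge C_0\log(2N/\delta)$. There is an event of probability at least $1-\delta/4$, determined by the split and the examples in $T$, on which*
$$\sum_{t\in V}w_{it}R_{it}(h_i)\le-\frac{\lambda^2}5\quad\text{for all } i\in I,\qquad \mathcal E_t(P_t^\emptyset)\le6\rho_t\quad\text{for all }t\in V.$$

The proof is in Appendix A. The constant in $\lambda_0$ is generous enough that training on half of the data leaves a margin of order $\lambda^2$. We spend this margin on sharing models. It comes from the variance term alone, since the coefficient of the bias term has no slack (Theorem 4(b)).

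Both of our methods modify the table by *overwriting*. Given rates $p_{it}\in[0,1]$, each finite word $\omega$ over the alphabet $I$ defines a table through
$$P_t^{\omega i}=(1-p_{it})P_t^\omega+p_{it}\,\delta_{h_i},\qquad t\in V,\tag{5}$$
where $\delta_h$ is the point mass at $h$. Let $S_\omega$ consist of the seeds and the candidates named in $\omega$. It supports the whole table, and $|S_\omega|\le\min\{N,K^\star+|\omega|\}$.

### 4.1 Collaboration with Greedy Overwriting

The first method adds a candidate whenever it clearly improves the table on its own partners' examples. Each client then selects one model by an upper confidence bound. That bound evaluates a model only where the table uses it.

**Algorithm 1** (Greedy overwriting)

1. Split $V$ into $V_1,V_2$ by independent fair coins. Set $p_{it}=w_{it}/\rho_t$ and $\omega=\emptyset$.
2. While $|\omega|\le80K^\star$ and some $i\in I$ satisfies
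$$\hat G_i(\omega):=2\sum_{t\in V_1}w_{it}\big(\ell_t(P_t^\omega)-\ell_t(h_i)\big)>\lambda^2/10,$$
replace $\omega$ by $\omega i$.
3. Let $\beta=\sqrt{\log(8N^2/\delta)/2}$. For $i\in I$ and $h\in S_\omega$, put $b_t^{ih}=w_{it}P_t^\omega(h)$ for $t\in V_2$, and
$$U_i(h)=\frac{\sum_{t\in V_2}b_t^{ih}\big(\ell_t(h)+d_{it}\big)+\beta\|b^{ih}\|_2}{\|b^{ih}\|_1},$$
with $U_i(h)=\infty$ if $b^{ih}=0$.
4. Give client $i$ the model $g_i\in\arg\min_{h\in S_\omega}U_i(h)$.

**Theorem 1.** *Suppose $\lambda^2\ge C_0K^\star\log(2N/\delta)$. With probability at least $1-\delta$, Algorithm 1 returns at most $81K^\star$ distinct models, and*
$$\mathcal E_i(g_i)\le\mathrm{upp}_i^\star\qquad\text{for every client }i.$$
*It runs in polynomial time apart from at most $N$ weighted ERM calls. For any $\epsilon\in(0,1)$, a variant with $O(K^\star\epsilon^{-1}\log(2K^\star/\delta))$ ERM calls has the same guarantee for all but $\epsilon N$ clients.*

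Appendix B proves the theorem. Clients that receive the same model form a group, so the output has the same form as in Ding & Wang (2022). If $\delta\ge1/M$, then $\lambda_0^2\ge4d\log(2N/\delta)$. The theorem therefore applies with $\lambda=\lambda_0$ whenever $K^\star\le4d/C_0$.

### 4.2 Collaboration with Gibbs Sampling

When $K^\star$ exceeds $d$, a union bound over words no longer controls overfitting. Our second method samples the word from a Gibbs distribution, so that each example has limited influence on it. Different clients put very different weights on the same example, and each needs the influence of that example to be comparable to its own weight. We therefore give each example a random influence $\theta_t$. A client uses an example only when this influence matches its weight.

**Algorithm 2** (Gibbs sampling)

1. For $t\in V$, draw independent $\kappa_t$ uniformly from $\{1,\dots,J\}$. Set
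$$\theta_t=2^{1-\kappa_t}\rho_t,\qquad v_{it}=w_{it}\,\mathbb I(\theta_t/2<w_{it}\le\theta_t),\qquad p_{it}=v_{it}/\theta_t.$$
2. Let $\Lambda=\lambda^2/J$, $\gamma=1/640$ and $a=\gamma\Lambda/40$. Draw a finite word from
$$\pi(\omega\mid z)\propto\exp\Big(-\gamma\sum_{t\in V}\theta_t\ell_t(P_t^\omega)-a|\omega|\Big).$$
3. Give client $i$ the mixture $Q_i=\sum_{t\in V}v_{it}P_t^\omega\big/\sum_{t\in V}v_{it}$, or any seed if the denominator is zero.

**Theorem 2.** *Suppose $\lambda^2\ge C_0\log(2K^\star)\log(2N/\delta)$. With probability at least $1-\delta$, all mixtures returned by Algorithm 2 are supported on one set of at most $2243K^\star$ models, and*
$$\mathcal E_i(Q_i)\le\mathrm{upp}_i^\star\qquad\text{for every client }i.$$

Appendix C proves the theorem. For $\delta\ge1/M$, it applies with $\lambda=\lambda_0$ whenever $\log(2K^\star)\le4d/C_0$. If each client draws one model from its mixture, the resulting partition meets the personalized bounds in expectation over the draw.

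The theorem also covers an arbitrary instance and an arbitrary budget $K\ge1$. By Lemma 1(c), at most $K$ models give every client the bound in Eq. (1) with
$$\lambda^2=\max\big\{\lambda_0^2,\ C_0\log(2N)\log(2N/\delta),\ 2243M/K\big\}.$$
Thus the budget enters only through an additional complexity of order $M/K$, and the bias term is unchanged.

### 4.3 Limits of Collaboration

It remains to determine what a partition can guarantee with high probability when $K^\star$ is large. Let $\hat{\mathcal L}_{\boldsymbol\alpha_i^\star}$ be the $\boldsymbol\alpha_i^\star$-weighted average of the clients' empirical risks on their full samples. Its minimizer $\hat h_i$ is the personalized model.

**Theorem 3.** *Run PACK with scores $\hat{\mathcal L}_{\boldsymbol\alpha_i^\star}(\hat h_i)+2\zeta_i$, and give client $i\in I$ the model $\hat h_{c(i)}$. This uses at most $K^\star$ models. With probability at least $1-\delta$, every client $i$ has excess risk at most $2\,\mathrm{upp}_i^\star$.*

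The proof is in Appendix D. In the next theorem, learners may be randomized, know all $d_{ij}$, and return models from $\mathcal H$. The instances in a *family* share $\mathcal H$, the sample sizes and the discrepancies.

**Theorem 4.** *Let $\epsilon,\delta\in(0,1)$ and $\lambda=\lambda_0$.*

*(a) For every integer $K_0\ge2$, there are instances with $K^\star=K_0$ and arbitrarily large $N$ with the following property. For any set of fewer than $K_0$ models, some client $i$ has excess risk above $2\,\mathrm{upp}_i^\star$ under every mixture of them.*

*(b) There is a family on which every learner, even one returning unrestricted mixtures, has an instance and a client $i$ with excess risk at least $(1-\epsilon/2)\,\mathrm{upp}_i^\star$ with probability at least $1/2$.*

*(c) There are families with arbitrarily large $N$, $\lambda_0^2=\Theta_\epsilon(\sqrt N)$ and $K^\star=O_\epsilon(\lambda_0^2)$ with the following property. Every learner that gives each client one of at most $N/4$ models has an instance and a client $i$ with excess risk at least $(2-\epsilon/2)\,\mathrm{upp}_i^\star$ with probability at least $\epsilon/48$.*

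Appendix E gives the constructions. For $\delta<\epsilon/48$, part (c) shows that the factor 2 in Theorem 3 cannot be lowered. Theorem 2 applies to the same families once $N$ is large. On them, mixtures of $O_\epsilon(\sqrt N)$ models lose nothing, while partitions into $N/4$ groups lose a factor of almost 2.

## 5 Conclusion

A number of shared models proportional to $K^\star$ preserves the personalized bound of every client. Partitions suffice up to $K^\star$ of order $d$, and mixtures suffice up to $K^\star$ exponential in $d$. In general, the exact price of a partition is a factor of 2.

The results are theoretical, and their constants are not optimized. They assume known discrepancies, and their benchmark is the bound of the personalized model rather than its realized risk. The guarantees that cover all clients may train $N$ candidates before keeping $O(K^\star)$ of them. We do not know a polynomial-time implementation of Algorithm 2.

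## Broader Impact

Guarantees for every client may help prevent atypical clients from being neglected when models are shared. Our methods do not provide a privacy guarantee for the training data.

## A Proof of Lemma 1 and Lemma 2

*Proof of Lemma 1.* (a) Since $d_{ij}\ge\zeta_i-u_{ij}$, the Cauchy–Schwarz inequality and Eq. (2) give
$$\sum_j\alpha_jd_{ij}\ge\zeta_i-\sum_j\alpha_ju_{ij}\ge\zeta_i-\lambda\sqrt{\sum_j\alpha_j^2/m_j}.$$
Both steps are equalities when $\alpha_j\propto m_ju_{ij}$.

(b) The triangle inequality gives $[\zeta_j+d_{ij}-d_{ik}]_+\ge u_{jk}$ for all $k$. By Eq. (2), $\zeta_i\le\zeta_j+d_{ij}$, so $u_{ij}\le\zeta_j$. For $i\in I$ we also have $u_{ij}\le\zeta_i\le1$, so $u_{ij}\le\rho_j$. Hence $\sum_{j\in B_i}m_j\rho_j^2\ge\lambda^2$. Summing over a disjoint family proves the second claim.

(c) Eq. (2) gives $m_j\zeta_j^2\le\lambda^2$, so $K^\star\le N$. Since $\rho_j\le1$, also $K^\star\le M/\lambda^2$. If $j$ lies in the $k$-th part, then $M_k[\zeta_j-\Delta_k]_+^2\le\lambda^2$, that is, $\zeta_j\le\Delta_k+\lambda/\sqrt{M_k}$. Substituting into the definition of $K^\star$ finishes the proof. $\square$

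*Proof of Lemma 2.* Fix $i\in I$. The discarded weights have total square at most $4^{-J}\lambda^2K^\star$, so
$$0.99\lambda^2\le\sum_tw_{it}^2\le\lambda^2.$$
Let $\sigma_t=1$ on $V$ and $\sigma_t=-1$ on $T$. Put $f_t(h)=\ell_t(h)-\ell_t(h_i^\star)$ and
$$X=\sum_{t\in V}w_{it}\big(\mathcal L_t(h_i)-\mathcal L_t(h_i^\star)\big),\qquad Y=\max_{h\in\mathcal H}\sum_{t=1}^M\sigma_tw_{it}f_t(h).$$
The candidate $h_i$ depends only on $\sigma$ and $z_T$, and $\sum_{t\in T}w_{it}f_t(h_i)\le0$. Therefore $X\le\mathbb E[Y\mid\sigma,z_T]$.

Given all examples, Sauer's lemma shows that $(f_t(h))_t$ takes at most $(2M)^d$ values, each in $[-1,1]^M$. For $s>0$, Jensen's inequality and Hoeffding's lemma yield
$$\mathbb Ee^{sX}\le\mathbb Ee^{sY}\le(2M)^de^{s^2\lambda^2/2}.$$
Taking $s=3/4$ and using $\lambda\ge\lambda_0$,
$$\Pr[X>3\lambda^2/4]\le(2M)^de^{-9\lambda^2/32}\le(2M)^{-d}(\delta/8)^2\le\frac\delta{8N}.$$

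Next, $2\sum_{t\in V}w_{it}u_{it}=\sum_tw_{it}^2+\sum_t\sigma_tw_{it}^2$. Since $\sum_tw_{it}^4\le\lambda^2$, Hoeffding's inequality shows that this is at least $0.95\lambda^2$, except with probability $e^{-\lambda^2/1250}\le\delta/(8N)$. The first claim follows from $0.75-0.95=-1/5$ and a union bound over $i$.

On this event, each $c\in I$ has an example $t$ with $w_{ct}>0$ and $R_{ct}(h_c)<0$. Eq. (4) then gives $\mathcal E_c(h_c)\le2\zeta_c$. For $j\in I$ and $c=c(j)$, we have $\zeta_c\le\zeta_j$, so Eq. (3) gives
$$\mathcal E_j(h_c)\le\mathcal E_c(h_c)+2d_{jc}\le6\zeta_j=6\rho_j.$$
For $j\notin I$, every excess risk is at most $1=\rho_j$. $\square$

## B Proof of Theorem 1

*Proof.* Condition on $T$ and its examples, and assume the event of Lemma 2. All candidates and all tables $P^\omega$ are now fixed. Define
$$G_i(\omega)=\sum_{t\in V}w_{it}\big(\mathcal L_t(P_t^\omega)-\mathcal L_t(h_i)\big),\qquad k_0=\lfloor80K^\star\rfloor.$$

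**Concentration.** For fixed $i$ and $\omega$, the quantity $\hat G_i(\omega)$ has mean $G_i(\omega)$. It is a sum of independent terms in $[-2w_{it},2w_{it}]$, one for each $t\in V$. By Hoeffding's inequality,
$$|\hat G_i(\omega)-G_i(\omega)|\le\lambda^2/40\tag{6}$$
fails with probability at most $2e^{-\lambda^2/12800}$. Likewise,
$$2\sum_{t\in V_2}w_{it}R_{it}(P_t^\omega)-\sum_{t\in V}w_{it}R_{it}(P_t^\omega)\le\lambda^2/40\tag{7}$$
fails with probability at most $e^{-\lambda^2/28800}$, because its left side is a Rademacher sum with coefficients of size at most $3w_{it}$.

There are at most $(2N)^{80K^\star}$ words of length at most $k_0$. For large $C_0$,
$$3N(2N)^{80K^\star}e^{-\lambda^2/28800}\le\delta/4.$$
We may therefore assume Eqs. (6) and (7) for all these words and all $i\in I$.

**Number of models.** Let $\Phi(\omega)=\sum_{t\in V}\rho_t\mathcal E_t(P_t^\omega)\ge0$. Lemma 2 gives $\Phi(\emptyset)\le6\lambda^2K^\star$, and Eq. (5) gives $\Phi(\omega)-\Phi(\omega i)=G_i(\omega)$. By Eq. (6), each iteration lowers $\Phi$ by more than $3\lambda^2/40$. So $k_0+1$ iterations are impossible.

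The final word thus satisfies $|\omega|\le k_0$, $|S_\omega|\le81K^\star$, and $\hat G_i(\omega)\le\lambda^2/10$ for all $i\in I$. The last inequality, Eq. (6) and Lemma 2 imply
$$\sum_{t\in V}w_{it}R_{it}(P_t^\omega)=G_i(\omega)+\sum_{t\in V}w_{it}R_{it}(h_i)\le\frac{\lambda^2}8-\frac{\lambda^2}5=-\frac{3\lambda^2}{40}.$$
By Eq. (7),
$$\sum_{t\in V_2}w_{it}R_{it}(P_t^\omega)\le-\lambda^2/40.\tag{8}$$

**Assignment.** Condition further on $V_1$ and its examples. The word $\omega$ and the vectors $b^{ih}$ are fixed, and the examples in $V_2$ have not been used. Apply Hoeffding's inequality and a union bound over at most $N^2$ pairs $(i,h)$. Except with probability $2N^2e^{-2\beta^2}=\delta/4$,
$$\Big|\sum_{t\in V_2}b_t^{ih}\big(\ell_t(h)-\mathcal L_t(h)\big)\Big|\le\beta\|b^{ih}\|_2\qquad\text{for all }i\in I,\ h\in S_\omega.$$
On this event $\mathcal L_i(h)\le U_i(h)$. If $b^{ih}\ne0$, the second inequality of Eq. (4) also gives
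$$\|b^{ih}\|_1\big(U_i(h)-\mathcal L_i(h_i^\star)-2\zeta_i\big)\le\sum_{t\in V_2}b_t^{ih}R_{it}(h)+2\beta\|b^{ih}\|_2.\tag{9}$$
Sum Eq. (9) over all $h$ with $b^{ih}\neq0$; Eq. (8) ensures that there is at least one. The first terms on the right add up to the left side of Eq. (8). Since $\sum_hP_t^\omega(h)^2\le1$, the second terms satisfy
$$\sum_h\|b^{ih}\|_2\le\sqrt{|S_\omega|\sum_tw_{it}^2}\le9\lambda\sqrt{K^\star}.$$
The total is at most $-\lambda^2/40+18\beta\lambda\sqrt{K^\star}$, which is negative for large $C_0$. Hence some $h$ has $U_i(h)<\mathcal L_i(h_i^\star)+2\zeta_i$, and
$$\mathcal L_i(g_i)\le U_i(g_i)\le\mathcal L_i(h_i^\star)+2\zeta_i.$$
The failure probabilities add up to at most $3\delta/4$.

**The variant with few ERM calls.** Train only the seeds at first. At each word in step 2, draw up to $n_0=\lceil\epsilon^{-1}\log(324K^\star/\delta)\rceil$ independent uniform clients from $I$, and train and test their candidates. Append the first one with $\hat G_i(\omega)>\lambda^2/10$, and stop if there is none. At most $81K^\star$ words are tested, so at most $K^\star+81K^\star n_0$ ERM calls are made.

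If more than $\epsilon N$ clients exceed the threshold at a word, all draws miss them with probability at most $e^{-\epsilon n_0}$. So, except with probability $\delta/4$, at most $\epsilon N$ clients exceed it at the final word. The argument above, conditioned also on the draws, applies to every other client. Steps 3 and 4 do not require that client's candidate to be computed. $\square$

## C Proof of Theorem 2

*Proof.* Since $J\le7\log(2K^\star)$, we have $\Lambda\ge(C_0/7)\log(2N/\delta)$. For large $C_0$, Lemma 2 applies and $a\ge2\log(2N)$. In particular, $\pi$ is normalizable. Condition on $T$ and its examples, and assume the event of Lemma 2.

**The random levels.** Each positive $w_{it}$ lies in $(2^{-J}\rho_t,\rho_t]$, so exactly one value of $\kappa_t$ matches it. Thus $v_{it}$ equals $w_{it}$ with probability $1/J$ and is zero otherwise, independently over $t$. We claim that with high probability, for all $i\in I$,
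$$\sum_{t\in V}v_{it}^2\le2\Lambda,\qquad\sum_{t\in V}\theta_t\rho_t\le4\Lambda K^\star,\qquad\sum_{t\in V}v_{it}R_{it}(h_i)\le-\frac\Lambda{10}.\tag{10}$$
The first two sums have terms in $[0,1]$ and means at most $\Lambda$ and $2\Lambda K^\star$. By Chernoff's bound, each inequality fails with probability at most $e^{-\Lambda/3}$. The third sum has mean at most $-\Lambda/5$, variance at most $9\Lambda$, and centered terms bounded by 3. By Bernstein's inequality, it fails with probability at most $e^{-\Lambda/1820}$.

Condition on levels satisfying Eq. (10). The remaining randomness consists of $z=(z_t)_{t\in V}$ and $\omega$. In this proof, write
$$G_i(\omega)=\sum_{t\in V}v_{it}\big(\mathcal L_t(P_t^\omega)-\mathcal L_t(h_i)\big),\qquad\hat G_i(\omega)=\sum_{t\in V}v_{it}\big(\ell_t(P_t^\omega)-\ell_t(h_i)\big).$$

**The word is short.** For a fixed word,
$$\pi(\omega\mid z)\le\frac{\pi(\omega\mid z)}{\pi(\emptyset\mid z)}=\exp\Big(\gamma\sum_{t\in V}\theta_t\big(\ell_t(P_t^\emptyset)-\ell_t(P_t^\omega)\big)-a|\omega|\Big).$$
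The loss differences are independent and lie in $[-1,1]$. Their means are at most $\mathcal E_t(P_t^\emptyset)\le6\rho_t$. By Hoeffding's lemma, $\theta_t\le\rho_t$ and Eq. (10),
$$\mathbb E_z\pi(\omega\mid z)\le\exp\Big(7\gamma\sum_{t\in V}\theta_t\rho_t-a|\omega|\Big)\le e^{1120aK^\star-a|\omega|}.$$
There are at most $N^k\le2^{-k}e^{ak/2}$ words of length $k$. Therefore
$$\Pr\big[|\omega|\ge2242K^\star\big]\le\sum_{k\ge2242K^\star}2^{-k}e^{1120aK^\star-ak/2}\le e^{-a}.$$
Outside this event, $|S_\omega|\le2243K^\star$.

**Empirical gains are small.** Eq. (5) and $\theta_tp_{it}=v_{it}$ give
$$\pi(\omega i\mid z)=\pi(\omega\mid z)\,e^{\gamma\hat G_i(\omega)-a}.$$
The map $\omega\mapsto\omega i$ is injective. Summing over $\omega$ therefore shows that $\mathbb E[e^{\gamma\hat G_i(\omega)}\mid z]\le e^a$. Since $\gamma\Lambda/20=2a$, Markov's inequality yields
$$\Pr[\hat G_i(\omega)>\Lambda/20]\le e^{-a}.\tag{11}$$

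**True gains are close to empirical gains.** Changing $z_t$ changes every exponent in the definition of $\pi$ by at most $\gamma\theta_t$. Allowing for the normalization, it changes $\pi(\omega\mid z)$ by a factor of at most $e^{2\gamma\theta_t}$.

Condition on the output $\omega$, and reveal the examples in $V$ in order. By Bayes' rule, the conditional law of $z_t$ has a density with respect to its original law. This density is proportional to the average of $\pi(\omega\mid z)$ over the later examples. Any two of its values have ratio at most $e^{2\gamma\theta_t}$, so it is everywhere at least $e^{-2\gamma\theta_t}$. The two laws are thus within total variation distance $2\gamma\theta_t$.

Given $\omega$, the quantity $\ell_t(P_t^\omega)-\ell_t(h_i)$ is a fixed function of $z_t$ with values in $[-1,1]$. Its conditional mean is therefore within $4\gamma\theta_t$ of $\mathcal L_t(P_t^\omega)-\mathcal L_t(h_i)$. Whenever $v_{it}>0$ we have $\theta_t<2v_{it}$. So the total shift in conditional means is at most
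$$4\gamma\sum_{t\in V}v_{it}\theta_t\le8\gamma\sum_{t\in V}v_{it}^2\le16\gamma\Lambda=\Lambda/40.$$
The $t$-th term of $\hat G_i(\omega)$ lies in an interval of length $2v_{it}$. The Azuma–Hoeffding inequality under the conditional law gives
$$\Pr\big[G_i(\omega)-\hat G_i(\omega)>\Lambda/20\ \big|\ \omega\big]\le\exp\Big(-\frac{2(\Lambda/40)^2}{8\Lambda}\Big)=e^{-\Lambda/6400}.\tag{12}$$

**Conclusion.** Outside the events in Eqs. (11) and (12), $G_i(\omega)\le\Lambda/10$. By Eq. (10), $\sum_{t\in V}v_{it}>0$ and
$$\sum_{t\in V}v_{it}R_{it}(P_t^\omega)=G_i(\omega)+\sum_{t\in V}v_{it}R_{it}(h_i)\le0.$$
Averaging Eq. (4) for $P=P_t^\omega$ with weights $v_{it}$ gives $\mathcal E_i(Q_i)\le2\zeta_i$. Since $a=\Lambda/25600$, the total failure probability over all clients is at most $\delta/4+(4N+2)e^{-\Lambda/25600}$. This is at most $\delta$ for large $C_0$. $\square$

## D Proof of Theorem 3

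*Proof.* Let $s_i^2=\sum_j(\alpha_{ij}^\star)^2/m_j$, and consider the process $\hat{\mathcal L}_{\boldsymbol\alpha_i^\star}(h)-\sum_j\alpha_{ij}^\star\mathcal L_j(h)$. Apply symmetrization to the losses $\ell_t(h)-1/2$, followed by Massart's and Sauer's lemmas. The supremum of the process, and that of its negative, each have expectation at most $s_i\sqrt{2d\log(2M)}\le\lambda s_i/2$.

By McDiarmid's inequality, with probability at least $1-\delta$, none of these $2N$ suprema exceeds its expectation by more than $s_i\sqrt{\log(2N/\delta)/2}\le\lambda s_i/4$. Lemma 1(a) then gives, for all $i$ and $h$,
$$|\hat{\mathcal L}_{\boldsymbol\alpha_i^\star}(h)-\mathcal L_i(h)|\le\lambda s_i+\sum_j\alpha_{ij}^\star d_{ij}=\zeta_i.$$
For $i\in I$ and $c=c(i)$, Eq. (3) and the order of the scores imply
$$\begin{aligned}\mathcal L_i(\hat h_c)&\le\mathcal L_c(\hat h_c)+\zeta_c+\zeta_i\le\hat{\mathcal L}_{\boldsymbol\alpha_c^\star}(\hat h_c)+2\zeta_c+\zeta_i\\&\le\hat{\mathcal L}_{\boldsymbol\alpha_i^\star}(\hat h_i)+3\zeta_i\le\hat{\mathcal L}_{\boldsymbol\alpha_i^\star}(h_i^\star)+3\zeta_i\le\mathcal L_i(h_i^\star)+4\zeta_i.\qquad\square\end{aligned}$$

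## E Proof of Theorem 4

All constructions use the zero-one loss.

*Proof of (a).* Let $\mathcal H$ consist of the indicators of $K_0$ distinct points $x_1,\dots,x_{K_0}$, so $d=1$. For each $k$, take $n$ clients with one example each, whose distribution is the point mass at $(x_k,1)$. Discrepancies are 0 within a group and 1 between groups. For large $n$, every radius equals $\lambda_0/\sqrt n<1/4$, so $K^\star=K_0$. A set of fewer than $K_0$ models omits the indicator of some $x_k$. Every mixture of them has excess risk $1>4\zeta_i$ on group $k$. $\square$

Parts (b) and (c) use a common device. For a finite index set $\mathcal H$, take $\mathcal X=\{0,1\}^{\mathcal H}$ and $h(x)=x_h$, and let every label be 0. Fix $r\in(0,1/8)$. A *profile* $f\in[0,8]^{\mathcal H}$ defines a distribution $\mathcal D[f]$ as follows. With probability $8r$, the coordinates $x_h$ are independent Bernoulli variables with means $f(h)/8$. Otherwise $x=0$.

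The risk of $h$ under $\mathcal D[f]$ is $rf(h)$. The discrepancy between $\mathcal D[f]$ and $\mathcal D[f']$ is $r\|f-f'\|_\infty$, and their total variation distance is at most $8r$.

*Proof of (b).* Choose $n=|\mathcal H|$ and $r$ with $1/n+8r\le\epsilon/8$. Client 2 has $M-1$ examples and the constant profile 1. Client 1 has one example. Its profile is 0 at a uniformly random hypothesis $h^\circ$ and 2 elsewhere. Then $d_{12}=r$ and $\zeta_1\le r+\lambda_0/\sqrt{M-1}$.

If the example of client 1 were replaced by $x=0$, the data would be independent of $h^\circ$. So the expected mass that client 1 receives on $h^\circ$ is at most $1/n+8r$. By Markov's inequality, this mass is at most $\epsilon/4$ with probability at least $1/2$. The excess risk is then at least $(2-\epsilon/2)r$, which is at least $(2-\epsilon)\zeta_1$ for large $M$. Averaging over $h^\circ$ gives a fixed instance with the same property. $\square$

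*Proof of (c).* Let $p=\epsilon/6$ and $r=p/64$. Take a projective plane of large prime order $q$. It has $n=q^2+q+1$ points and $n$ lines, and any two lines meet in exactly one point. The clients are the vertices of its incidence graph, each with one example, so $N=M=2n$. This graph is $(q+1)$-regular and has diameter 3. Write $\mathrm{dist}$ for its graph distance.

The class $\mathcal H$ contains a hypothesis $h_c$ for each line $c$ and a hypothesis $k_x$ for each vertex $x$. The *reference profile* of client $y$ is
$$f_y(k_x)=5+\mathrm{dist}(x,y),\qquad f_y(h_c)=\begin{cases}2&\text{if }y\text{ is a line},\\1+2p&\text{if }y\text{ is a point on }c,\\3&\text{if }y\text{ is a point not on }c.\end{cases}$$
An instance is specified by a line $i$ and bits $(b_c)_{c\ne i}$. It differs from the reference only in the entries
$$f_i(h_i)=2p,\qquad f_i(h_c)=2+2b_c,\qquad f_{i\cap c}(h_c)=1+2b_c\qquad(c\ne i).$$

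**Discrepancies.** Every coordinate changes by at most 1 along each edge of the graph. This is clear for $k_x$. For the coordinates $h_c$, a line other than $i$ has value 2 and all points have values in $[1,3]$. On an edge between $i$ and one of its points $y$, the pair of values at $(i,y)$ is:

- $(2p,\,1+2p)$ for $h_i$;
- $(2+2b_c,\,1+2b_c)$ for $h_c$ with $c\neq i$ and $y\in c$;
- $(2+2b_c,\,3)$ for $h_c$ with $y\notin c$.

Hence $d_{xy}\le r\,\mathrm{dist}(x,y)$, and the coordinate $k_x$ gives equality. All instances thus have the same discrepancies.

**Parameters.** Let $d$ be the largest integer for which $\lambda_0^2\le(pr)^2q$. For large $q$, we have $\lambda_0^2\ge(pr)^2q/2$ and $d\ge\log_2(3n)$, so the VC dimension of $\mathcal H$ is at most $d$. To make it exactly $d$, add $d$ points of probability zero. Then add, one at a time, copies of some $k_x$ with all possible values on these points. Each addition raises the dimension by at most one, so we can stop when it equals $d$. The copies have the same risks as $k_x$.

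Every client has $q+1$ neighbors at discrepancy $r$, so $\zeta_y\le r+\lambda_0/\sqrt{q+1}\le(1+p)r$. Using $N\le6q^2$,
$$K^\star\le\frac{4Nr^2}{\lambda_0^2}\le\frac{96\lambda_0^2}{p^4r^2},\qquad\lambda_0^2=\Theta_\epsilon(\sqrt N).$$

**The lower bound.** Draw $i$ uniformly, and let the $b_c$ be independent Bernoulli variables with mean $p$. Consider a modified experiment in which the example of client $i$ is drawn from its reference profile. This changes the probability of any event by at most $8r=p/8$.

In the modified experiment, each $b_c$ affects one coordinate of one example, and $\mathbb E[1+2b_c]=1+2p$. After averaging over the bits, the data have the reference law whatever $i$ is. The learner's list of at most $n/2$ models is therefore independent of $i$. It omits $h_i$ with probability at least $1/2$.

Suppose it omits $h_i$. Condition on $i$, the data and the learner's randomness, which fixes the model of client $i$. If this model is some $k_x$ or a copy, its excess risk is at least $(5-2p)r$. Otherwise it is $h_c$ with $c\ne i$, and its excess risk is $(4-2p)r$ when $b_c=1$.

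With the other bits fixed, changing $b_c$ from 0 to 1 changes one Bernoulli mean from $1/8$ to $3/8$. This multiplies the likelihood of any data set by at least $5/7$. The posterior probability of $b_c=1$ is thus at least $5p/7\ge p/2$.

So client $i$ has excess risk at least $(4-2p)r$ with probability at least $p/4$ in the modified experiment. In the original experiment, the probability is at least $p/8=\epsilon/48$. Finally,
$$(4-2p)r\ge\frac{4-2p}{1+p}\,\zeta_i\ge(4-6p)\zeta_i=(2-\epsilon/2)\,\mathrm{upp}_i^\star.$$
Averaging over $i$ and the bits gives a fixed instance with the same property. $\square$
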